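# Limits of Noisy Distributed Estimation under Omniscient Moving Sensor Spoofing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents on a strongly connected directed graph that estimate a slowly varying parameter from readings with independent noise. At every step an adversary sees the readings and replaces at most $f<N/2$ of them, choosing its victims afresh. Without noise, every agent can converge to the parameter. We prove three results on what remains possible with noise. First, for a scalar parameter, each known noise density has an explicit critical resilience index $s^*\in[0,1/2]$. If $f/N>s^*$, no estimator can guarantee convergence. If $f/N<s^*$, all agents can converge, provided the parameter is known to lie in a sufficiently short interval. Second, for identical Gaussian sensors, where $s^*=0$, we find the smallest achievable limiting error exactly for every $N$ and $f$. A distributed algorithm based on weight balancing attains it. Third, for heterogeneous linear Gaussian sensors, we determine the limiting error of each linear functional up to a change of $O(f^{2/3}\log 2f)$ in the attack budget.

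## I. Introduction

A sensor network relies on redundancy to average out noise and to outvote corrupted readings. Under sensor spoofing, an adversary alters what some agents measure, while their processors and links keep working. If the adversary moves between sensors, the two uses of redundancy interfere. Every snapshot has an honest majority, yet every sensor's time average may be corrupted.

The basic guarantees for distributed estimation treat movement and noise separately. The SIU algorithm of Chen, Kar and Moura [2] converges under a moving attack on fewer than half of the sensors. Bhattacharyya, Rokade and Kalaimani [1] obtain the same guarantee on directed graphs, with a drifting parameter. Both assume noiseless readings. The SAGE algorithm [3] allows noise, but counts a measurement stream as compromised if it is attacked even once. We ask what replaces the threshold one half when the unrestricted moving adversary of [1] acts on noisy readings.

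Classical robust statistics [5], [6] answers this question when only the long-run fraction of corruptions is limited. Its lower bounds couple two hypotheses one reading at a time. The number of changes in a snapshot is then binomial, as in the recent exact-budget bound of [7], so it exceeds the per-step budget infinitely often. This matters: for bounded noise those rare steps reveal the parameter, and the classical lower bound fails.

A valid lower bound needs a coupling that respects the budget with probability one. Hamming distance governs single-snapshot resilient detection in [8], and couplings characterize adversarial classification risk in [9]. Large-deviation asymptotics of such transport problems appear in [10]. To our knowledge, the almost-sure problem for Gaussian shifts has not previously been solved for all finite $N$ and $f$.

Our contributions are the following.

- For a scalar parameter in a sufficiently short known interval, we identify the critical resilience index of every noise density (Theorem 1). Equality $f/N=s^*$ is left open.
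- For identical Gaussian sensors, we give the exact minimax limiting error and attain it on every strongly connected digraph (Theorem 2). The key step determines exactly how far a Gaussian sample can be shifted by changing a bounded number of its entries (Lemma 4).
- For heterogeneous linear Gaussian sensors, we obtain a noisy counterpart of sparse observability [4], sharp to first order in $f$ (Theorem 3).

*Notations.* $\Phi$ is the standard normal distribution function, and $\bar F=1-F$. The ordered entries of a vector are $x_{(1)}\le\dots\le x_{(N)}$. The $u$-quantile of the $k$th smallest of $N$ independent standard normals is $q_k(u)$. The translate of a law $\mu$ by $\delta$ is $\mu_\delta$.

Section II formulates the problem. Section III gives the coupling lemmas, the algorithm and the main results. Section IV contains examples, and Section V concludes. The longer proofs are in the appendices.

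## II. Problem Formulation

### A. System Model

Agent $i\in\{1,\dots,N\}$ records
$$y_i(t)=\theta^*(t)+\xi_i(t)+\zeta_i(t).\tag{1}$$
The noises $\xi_i(t)$ are independent, with common law $\mu$ and density $\varphi$. The attack $\zeta_i(t)$ vanishes outside a set $\mathcal B_t$ with $|\mathcal B_t|\le f$. Throughout, $1\le f<N/2$, and $s=f/N$ is the *resilience index*.

The sets $\mathcal B_t$ and the attack values may depend on the parameter, on all the noise, and on additional randomness. The attacks in our lower bounds use only the parameter, the current clean readings and fresh randomness.

**Assumption 1.** The communication digraph is strongly connected.

**Assumption 2.** For known $\Theta,\theta_1>0$,
$$|\theta^*(t)|\le\Theta,\qquad |\theta^*(t+1)-\theta^*(t)|\le(1+t)^{-\theta_1}.$$

**Definition 1 (Error floor).** The error floor $e^*$ is the infimum of all $e$ for which some estimator $x(t)$, using all readings up to time $t$, satisfies
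$$\limsup_{t\to\infty}|x(t)-\theta^*(t)|\le e\quad\text{almost surely}$$
for every admissible parameter trajectory and attack.

This definition allows centralized estimators. Agents with labels can reproduce any such estimator by forwarding their readings. The delay is below $N$ steps and does not affect the limit, by Assumption 2. The upper bounds in Theorems 1 and 3 use this implementation. Theorem 2 needs neither labels nor forwarding.

## III. Results

### A. Hiding a Shift with Few Changes

An *$r$-coupling* of two laws on $\mathbb R^N$ is a pair $(X,Y)$ with those laws such that $\#\{i:X_i\ne Y_i\}\le r$ almost surely. A *one-sided $r$-coupling* only requires $\#\{i:Y_i>X_i\}\le r$. Call $\delta>0$ *confusable* if $\mu^N$ and $\mu_\delta^N$ have a $2f$-coupling.

The link with estimation is the standard two-point argument.

**Lemma 1.** *If $\delta\le2\Theta$ is confusable, then $e^*\ge\delta/2$.*

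*Proof.* Translate the coupling to the parameter values $\pm\delta/2$, and draw an independent copy $(X,Y)$ at each time. Let $y$ equal $Y$ on the first $f$ coordinates of disagreement, or on all of them if there are fewer, and equal $X$ elsewhere. Then $y$ differs from each vector in at most $f$ places. Both parameter values thus produce the same readings forever. ∎

The next lemma lets us replace equalities between coordinates by inequalities. Its proof uses compression, a method from discrete isoperimetry; see [12].

**Lemma 2.** *Let $F_i,G_i$ be continuous, strictly increasing distribution functions, and put $T_i=\bar G_i\circ\bar F_i^{-1}$. Let $\mathsf P_i,\mathsf Q_i$ be laws on $\mathbb R$ such that*
$$\mathsf Q_i(E)\le T_i(\mathsf P_i(E))\quad\text{for all Borel }E.\tag{2}$$
*If $\prod F_i$ and $\prod G_i$ have a one-sided $r$-coupling, then $\prod\mathsf P_i$ and $\prod\mathsf Q_i$ have an $r$-coupling.*

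Now let $F,G$ have positive, piecewise continuous densities. Fix $1\le r<N$ and put $n=N-r$. For $X\sim F^N$, $Y\sim G^N$ and $1\le k\le n$, define
$$D_k(x)=\Pr(Y_{(k)}\le x)-\Pr(X_{(k+r)}\le x).$$
Also define
$$H_j^+=(N-j)\frac{G'}{\bar G}-(n-j)\frac{F'}{\bar F},\qquad H_j^-=(j+r)\frac{F'}{F}-j\frac{G'}{G}.$$

**Lemma 3.**

*(a) Suppose that all $D_k\ge0$. Suppose there are $\tau_1\ge\dots\ge\tau_{n-1}$ with $H_j^+\ge0$ on $(\tau_j,\infty)$ and $H_j^-\ge0$ on $(-\infty,\tau_j)$. Then $F^N$ and $G^N$ have a one-sided $r$-coupling.*

*(b) If some $D_k$ takes a negative value, then $\min_{k,x}D_k(x)$ is attained. At a minimizer where both densities are continuous, $H_{k-1}^+(x)\le0$ and $H_k^-(x)\le0$.*

For Gaussian samples these lemmas give an exact answer. Put
$$b(N,r)=\frac12\min_{1\le k\le N-r}\ \min_{0<u<1}\big[q_{k+r}(u)-q_k(u)\big].\tag{3}$$
Since $q_k(u)\sim-\sqrt{2\log(1/u)/k}$ as $u\to0$, the bracket diverges there. By symmetry it also diverges as $u\to1$, so the minimum exists.

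**Lemma 4.** *For $a>0$, the laws $\mathcal N(-a\mathbf 1,I)$ and $\mathcal N(a\mathbf 1,I)$ have an $r$-coupling if and only if $a\le b(N,r)$. Moreover,*
$$\frac r{N+1}\le2\Phi\big(b(N,r)\big)-1<\frac rN.\tag{4}$$

Lemmas 2 and 3 are proved in Appendix A, and Lemma 4 in Appendix B.

### B. Algorithm

Let $A_{ij}=1$ if agent $j$ sends to agent $i$, and $A_{ij}=0$ otherwise. Let $d$ be the vector of out-degrees and $D=\operatorname{diag}(d)$. The weight-balancing matrix of [14], also used in [1], is $P=\frac12(I+D^{-1}A)$.

This matrix is primitive and satisfies $d^TP=d^T$. Hence $P^L\to w^\infty d^T$ for a positive vector $w^\infty$. As in push-sum [15], for every $\chi\in\{0,1\}^N$,
$$N\frac{[P^LD^{-1}\chi]_i}{[P^LD^{-1}\mathbf 1]_i}\longrightarrow\sum_j\chi_j.\tag{5}$$
Choose $L$ so that the error in (5) is always below $1/2$. There are finitely many digraphs on $N$ nodes, so $L$ can be chosen from $N$ alone, although it may be large. Rounding then gives every agent the exact count.

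The counts drive two Robbins–Monro quantile recursions [16].

**Algorithm 1 (Quantile tracking through weight balancing).**

*Given:* a minimizer $(k,u)$ of (3) with $r=2f$, and $0<\alpha_1<\min(1,\theta_1)$.

*Initialize:* $z_1=z_2=0$, $(j_1,u_1)=(k+f,u)$ and $(j_2,u_2)=(N+1-k-f,1-u)$.

*For* $m=0,1,\dots$, each agent $i$ does the following, for $\nu=1,2$ in parallel.

1. Record the bit $\mathbb 1\{y_i(mL)\le z_\nu\}$.
2. Obtain the sum $K_\nu$ of these bits from (5), in $L$ steps.
3. Update $z_\nu\leftarrow z_\nu+(1+m)^{-\alpha_1}\big(u_\nu-\mathbb 1\{K_\nu\ge j_\nu\}\big)$.

The estimate $x_i(t)$ is the current value of $(z_1+z_2)/2$.

All agents hold the same $z_1,z_2$. Each broadcasts three numbers per step. Neither $\Theta$ nor the noise variance is used.

### C. Main Results

For $p>1$ and $\delta>0$, let
$$I_p(\delta)=\int\frac{\varphi(x-\delta)^p+\varphi(x+\delta)^p}{\varphi(x)^{p-1}}\,dx,$$
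where $0/0=0$ and $c/0=\infty$ for $c>0$. Define
$$p^*=\sup\Big(\{1\}\cup\{p>1:\liminf_{\delta\downarrow0}I_p(\delta)<\infty\}\Big),\qquad s^*=\frac1{2p^*}.$$

**Theorem 1.** *Consider (1) with a known noise density, under Assumptions 1 and 2.*

*(i) If $s>s^*$, then $e^*>0$ for every $\Theta>0$, even if the parameter is known to be constant.*

*(ii) If $s<s^*$ and $\Theta$ is sufficiently small, then all agents can achieve $x_i(t)-\theta^*(t)\to0$ almost surely. Every $\Theta$ is allowed if, for some $p\in(1,1/(2s))$, we have $I_p(\delta)=\infty$ for all $\delta>0$.*

**Theorem 2.** *Consider (1) with $\mu=\mathcal N(0,\sigma^2)$, under Assumptions 1 and 2. Then*
$$e^*=\min\{\Theta,\ \sigma\,b(N,2f)\},$$
*and*
$$\Phi^{-1}\Big(\frac12+\frac f{N+1}\Big)\le b(N,2f)<\Phi^{-1}\Big(\frac12+\frac fN\Big).\tag{6}$$
*Under every admissible attack, Algorithm 1 gives $\limsup_t|x_i(t)-\theta^*(t)|\le\sigma b(N,2f)$ almost surely, for all $i$.*

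*Remark 1.* The right side of (6) is the classical worst-case bias of the median when a fraction $f/N$ of all data may be replaced. Enforcing the budget at every step therefore helps strictly, but by no more than one extra honest sensor would help in that formula. Applied coordinatewise, Theorem 2 also gives the floor in the maximum norm for vector parameters with noise $\mathcal N(0,\sigma^2I)$.

For heterogeneous sensors, replace (1) by
$$y_i(t)=h_i^T\theta^*(t)+\xi_i(t)+\zeta_i(t),\qquad\xi_i(t)\sim\mathcal N(0,1),\tag{7}$$
with known vectors $h_i$, and read Assumption 2 in the Euclidean norm. Let $e^*(c)$ be the error floor for $c^T\theta^*(t)$. Put
$$\Sigma(\Delta)=\sum_i\big(2\Phi(|h_i^T\Delta|)-1\big),\qquad \beta(x)=\max\{c^T\Delta:\|\Delta\|\le\Theta,\ \Sigma(\Delta)\le x\}.$$

**Theorem 3.** *Under (7) and Assumptions 1 and 2, there is an absolute constant $C$ such that*
$$\beta\Big(\max\big\{f/11,\ 2f-Cf^{2/3}\log 2f\big\}\Big)\le e^*(c)\le\beta(2f).$$

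*Remark 2.* As the signal-to-noise ratio grows, $\Sigma(\Delta)$ tends to the number of sensors that see $\Delta$. Sparse observability asks that this number exceed $2f$ for all $\Delta\ne0$. With noise, each sensor counts fractionally. The upper bound uses only each sensor's own histogram. Thus information about which readings occurred together is worth at most $O(f^{2/3}\log2f)$ attacked sensors.

Theorems 1, 2 and 3 are proved in Appendices C, D and E.

## IV. Examples

*Critical indices.* If the noise is bounded on at least one side, then $I_p\equiv\infty$ for every $p>1$. The threshold $1/2$ of [1] then survives, for every $\Theta$.

For Gaussian, Laplace and Student noise, $p^*=\infty$. One moving attacked sensor then rules out guaranteed convergence, however large $N$ is.

For $\varphi(x)\propto|x|^\kappa e^{-x^2/2}$ with $\kappa>0$, the integral $I_p(\delta)$ is bounded on $0<\delta\le1$ when $\kappa(p-1)<1$. Otherwise it is infinite for all $\delta>0$. Hence $s^*=\kappa/(2\kappa+2)$, again for every $\Theta$. Every critical index in $[0,1/2]$ therefore occurs.

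*A bare majority.* Let $N=2f+1$, with Gaussian noise. Ehrhard's inequality [17] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. So $\Phi^{-1}(\Phi(x)^N)$ is concave in $x$, and its inverse $q_N(\Phi(z))$ is convex in $z$. Since $q_1(u)=-q_N(1-u)$, the minimum in (3) is at $u=1/2$, giving
$$b(N,N-1)=\Phi^{-1}(2^{-1/N}).$$
For three sensors and large $\Theta$, the floor is about $0.819\sigma$.

*The network size of [1].* For $N=100$, $f=40$ and large $\Theta$, (6) places the Gaussian floor between $1.259\sigma$ and $1.282\sigma$.

## V. Conclusion

Against an adversary that sees the noise and moves freely, the tolerable fraction of attacked sensors depends on the noise law. For identical Gaussian sensors an error floor is unavoidable, and a weight-balancing algorithm reaches its exact value on any strongly connected digraph. We have not settled the boundary case $s=s^*$, or whether the budget gap in Theorem 3 can be reduced to a constant.

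## Appendix A

We use Strassen's theorem [11] in the following form. Two laws $\mathsf P,\mathsf Q$ on $\mathbb R^N$ have a coupling supported on a closed relation $\mathcal R$ if and only if $\mathsf P(\mathcal X)+\mathsf Q(\mathcal Y)\le1$ for all compact $\mathcal X,\mathcal Y$ with $(\mathcal X\times\mathcal Y)\cap\mathcal R=\emptyset$. Both relations defined in Section III-A are closed.

*Proof of Lemma 2.* Put
$$c_i(x,y)=\#\{j\le i:y_j>x_j\}+\#\{j>i:y_j\ne x_j\}.$$
Start with compact sets such that $c_0>r$ on $\mathcal X\times\mathcal Y$. We transform the sets and the measures one coordinate at a time.

Suppose Borel sets $\mathcal X,\mathcal Y$ satisfy $c_{i-1}>r$. Write $\mathcal X_x\subset\mathbb R$ for the section of $\mathcal X$ through $x$ in direction $i$, and similarly $\mathcal Y_y$. Define the Borel sets
$$\mathcal X'=\{x:F_i(x_i)<\mathsf P_i(\mathcal X_x)\},\qquad \mathcal Y'=\{y:\bar F_i(y_i)<\mathsf P_i(\mathcal Y_y)\}.$$
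Replace the $i$th factors of the two product measures by $F_i$ and $G_i$. By Fubini's theorem and (2), the first set keeps its measure and the measure of the second does not decrease.

Take $x\in\mathcal X'$ and $y\in\mathcal Y'$. Both original sections are nonempty, so the coordinates other than $i$ contribute at least $r$ to $c_i(x,y)$. If they contribute exactly $r$, the two sections are disjoint. Then $F_i(x_i)+\bar F_i(y_i)<1$, so $y_i>x_i$. In either case $c_i(x,y)>r$.

After $N$ steps, the one-sided coupling shows that the two measures sum to at most one. The same therefore holds for the original sets, and Strassen's theorem applies. ∎

*Proof of Lemma 3.* Write $U_k=Y_{(k)}$ and $V_k=X_{(k+r)}$ for $1\le k\le n$.

(a) It suffices to couple the samples so that $U_k\le V_k$ for all $k$. We can then pair $Y_{(k)}$ with $X_{(k+r)}$, with indices modulo $N$, and permute the pairs uniformly at random. This gives a one-sided $r$-coupling.

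*Step 1: a crossing point.* Put $\tau_0=\infty$ and $\tau_n=-\infty$. For an increasing vector $(u_1,\dots,u_n)$, let $k$ be the first index with $u_k>\tau_k$, and let $z=\min(u_k,\tau_{k-1})$. Call $(k,z)$ its crossing point. Order crossing points by decreasing $k$, and then by increasing $z$.

For $\tau_k\le z<\tau_{k-1}$, the crossing point is at most $(k,z)$ exactly when $u_k\le z$. For $k\ge2$, it is at most $(k,\tau_{k-1})$ exactly when $u_{k-1}\le\tau_{k-1}$. Since all $D_k\ge0$, the crossing points $(k,z)$ of $U$ and $(k',z')$ of $V$ are stochastically ordered. Couple them so that $k\ge k'$ and $z\le z'$.

*Step 2: conditional laws.* Condition on the crossing point of $U$. If $z<\tau_{k-1}$, this is the condition $U_k=z$. Otherwise it is, up to a null set, the condition that exactly $k-1$ entries of $Y$ lie below $z$. In both cases, the entries strictly below and strictly above $z$ form independent samples from the corresponding truncations of $G$. The same holds for $V$, with $k'-1+r$ entries of $X$ below $z'$.

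We can therefore generate each sample outward from its crossing point, using independent randomness for the two directions. For $k'\le j<k$ we automatically have $U_j\le z\le z'\le V_j$.

*Step 3: upward.* Let $\tau_j\le y\le x$. For $t\ge x$, integrating $H_j^+\ge0$ gives
$$\Big(\frac{\bar G(t)}{\bar G(y)}\Big)^{N-j}\le\Big(\frac{\bar G(t)}{\bar G(x)}\Big)^{N-j}\le\Big(\frac{\bar F(t)}{\bar F(x)}\Big)^{n-j}.$$
So the minimum of $N-j$ draws from $G$ above $y$ can be coupled below the minimum of $n-j$ draws from $F$ above $x$.

If $z<\tau_{k-1}$, then $U_k=z\le V_k$ already. Otherwise apply this comparison with $j=k-1$ and $y=z$. Take $x=z'$ if $k'=k$, and $x=V_{k-1}$ if $k'<k$. This gives $U_k\le V_k$. Continue with $y=U_j$ and $x=V_j$ for $j=k,\dots,n-1$, noting that $U_j\ge\tau_k\ge\tau_j$.

*Step 4: downward.* Let $y\le x\le\tau_j$. In the same way, $H_j^-\ge0$ lets us couple the maximum of $j$ draws from $G$ below $y$ under the maximum of $j+r$ draws from $F$ below $x$.

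If $k'>1$, start at $j=k'-1$ with $x=z'$. Take $y=z$ if $k=k'$, and $y=U_{k'}$ otherwise. Continue downward with $y=U_{j+1}$ and $x=V_{j+1}$. Throughout, $x\le z'\le\tau_j$. This orders the remaining indices.

(b) Let $I\sim\operatorname{Bin}(N,G(x))$ and $J\sim\operatorname{Bin}(N,F(x))$. Then
$$D_k(x)=\Pr(I\ge k)-\Pr(J\ge k+r).\tag{8}$$
Use (8) to define $D_k$ for all integers $k$. It is nonnegative for $k\notin\{1,\dots,n\}$. For $1\le k\le n$ it vanishes as $x\to\pm\infty$, so a negative infimum is attained.

Put $\pi_j=\Pr(I=j)$ and $\tilde\pi_j=\Pr(J=j+r)$. At a minimizer, comparison with $k\pm1$ gives $\pi_{k-1}\ge\tilde\pi_{k-1}$ and $\pi_k\le\tilde\pi_k$. Also $D_k'(x)=0$, so the densities of $U_k$ and $V_k$ agree at $x$. Writing each density in two ways,
$$\pi_{k-1}(N-k+1)\frac{G'}{\bar G}=\tilde\pi_{k-1}(n-k+1)\frac{F'}{\bar F},\qquad \pi_k\,k\frac{G'}G=\tilde\pi_k(k+r)\frac{F'}F.$$
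The two claimed inequalities follow. ∎

## Appendix B

Fix $a>0$. Let $R(x)=\bar\Phi(x)/\Phi'(x)=\int_0^\infty e^{-xt-t^2/2}dt$ be Mills' ratio, and put
$$M(x)=\frac{R(x-a)+R(x+a)}{R(x-a)-R(x+a)}=\frac{\int_0^\infty\cosh(at)e^{-xt-t^2/2}dt}{\int_0^\infty\sinh(at)e^{-xt-t^2/2}dt}.$$

**Lemma 5.** *The function $M$ increases continuously from $1$ to $\infty$, and*
$$M(x)+M(-x)\ge2M(0)=\frac2{2\Phi(a)-1}.$$

*Proof.* The value $M(x)$ is the mean of the decreasing function $\coth(at)$ under the density proportional to $\sinh(at)e^{-xt-t^2/2}$. This law decreases stochastically in $x$, so $M$ increases. The limits follow because $R(x-a)/R(x+a)$ tends to $\infty$ as $x\to-\infty$ and to $1$ as $x\to\infty$. The value $M(0)$ follows by substitution.

Put $M(x)+M(-x)$ over a common denominator, and write the products as double integrals in $(t,t')$. Substituting $u=t+t'$ and $v=t-t'$ gives
$$M(x)+M(-x)=2\,\frac{\int_0^\infty\cosh(xv)e^{-v^2/4}J_1(v)\,dv}{\int_0^\infty\cosh(xv)e^{-v^2/4}J_2(v)\,dv},$$
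where
$$J_1(v)=\int_v^\infty\sinh(au)e^{-u^2/4}du,\qquad J_2(v)=\int_v^\infty(\cosh au-\cosh av)e^{-u^2/4}du.$$
Integration by parts gives
$$J_2(v)=\int_v^\infty g(u)\sinh(au)e^{-u^2/4}du,\qquad g(u)=a\int_0^\infty e^{-uz/2-z^2/4}dz.$$
Since $g$ decreases, so does its tail average $J_2/J_1$. Thus $J_1/J_2$ and $\cosh(xv)$ are both nondecreasing in $v$. Their covariance under the density proportional to $e^{-v^2/4}J_2(v)$ is therefore nonnegative, which is the claimed inequality. ∎

*Proof of Lemma 4.* Take $F=\Phi(\cdot+a)$ and $G=\Phi(\cdot-a)$. Comparing quantiles, all $D_k$ are nonnegative exactly when $a\le b(N,r)$. An $r$-coupling forces $Y_{(k)}\le X_{(k+r)}$, which proves necessity.

We have $F'/\bar F=1/R(x+a)$, $G'/\bar G=1/R(x-a)$, $F'/F=1/R(-x-a)$ and $G'/G=1/R(-x+a)$. Hence
$$\begin{aligned}\operatorname{sgn}H_j^+(x)&=\operatorname{sgn}\big(rM(x)-(N+n-2j)\big),\\ \operatorname{sgn}H_j^-(x)&=\operatorname{sgn}\big(rM(-x)-(2j+r)\big).\end{aligned}\tag{9}$$

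If $a>b(N,r)$, Lemma 3(b) and (9) give an $x$ with $r(M(x)+M(-x))\le2N+2$. Lemma 5 then gives $2\Phi(a)-1\ge r/(N+1)$. Letting $a\downarrow b(N,r)$ proves the left side of (4).

Now let $a\le b(N,r)$. Sum (8) at $x=0$ over all integers $k$. Every term is nonnegative, and the term $k=0$ is positive. The sum is $r-N(2\Phi(a)-1)$, which proves the right side of (4). Lemma 5 now gives
$$r\big(M(x)+M(-x)\big)\ge2N\quad\text{for all }x.$$

For $1\le j<n$, define $\tau_j$ by $rM(\tau_j)=N+n-2j$. These points decrease with $j$. By (9), $H_j^+\ge0$ to the right of $\tau_j$. To its left, $rM(-x)\ge2N-rM(x)\ge2j+r$, so $H_j^-\ge0$.

Lemma 3(a) yields a one-sided $r$-coupling. By the Neyman–Pearson lemma, (2) holds with $\mathsf P_i=F$ and $\mathsf Q_i=G$. Lemma 2 completes the proof. ∎

## Appendix C

*Proof of Theorem 1.* Put $r=2f$.

(i) Choose $p>N/r$ and shifts $\delta\downarrow0$ along which $I_p(\delta)$ is bounded. Fix $\gamma\in(1/p,r/N)$. For small $\epsilon>0$ and $x\ge0$, define
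$$\bar F(x)=G(-x)=\tfrac{1-\epsilon}2e^{-x},\qquad \bar G(x)=F(-x)=\tfrac{1+\epsilon}2e^{-(1-\gamma)x}.$$
For $0\le j\le n$ we have
$$H_j^+=r-\gamma(N-j)>0\ \text{ on }(0,\infty),\qquad H_j^-=r-\gamma(j+r)>0\ \text{ on }(-\infty,0).$$
By Lemma 3(b), a negative minimum of $D_k(x)$ could occur only at $x=0$. By (8), $D_k(0)>0$ for $1\le k\le n$ when $\epsilon=0$, and hence for some $\epsilon>0$. Fix such an $\epsilon$. Lemma 3(a), with all $\tau_j=0$, gives a one-sided $r$-coupling.

It remains to verify (2). The function $T=\bar G\circ\bar F^{-1}$ is a positive multiple of $u^{1-\gamma}$ near zero and exceeds $u$ on $(0,1)$. The region $\{v\le T(u)\}$ is invariant under
$$(u,v)\mapsto(1-v,1-u).\tag{10}$$
Let $u=\mu(E)$ and $v=\mu_\delta(E)$. Along the chosen shifts, Hölder's inequality gives a constant $C$ with
$$v\le Cu^{1-1/p},\qquad 1-u\le C(1-v)^{1-1/p}.$$
Since $1/p<\gamma$, there is $u_0>0$, independent of $\delta$, such that $v\le T(u)$ whenever $u\le u_0$ or $1-v\le u_0$.

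In the remaining case we may assume $v>u$, so that $u\in[u_0,1-u_0]$. On this interval $T(u)-u$ has a positive minimum, whereas $v-u\le\|\varphi(\cdot-\delta)-\varphi\|_1\to0$. Thus (2) holds for arbitrarily small $\delta$. Lemmas 2 and 1 give $e^*>0$.

(ii) Suppose $\delta$ is confusable. If all entries of $Y$ lie in $E$, then at least $N-r$ entries of $X$ do. Therefore $\mu_\delta(E)^N\le\binom Nr\mu(E)^{N-r}$, and so
$$\mu_\delta(E)\le2\mu(E)^{1-r/N}.$$
In particular, $\ell=d\mu_\delta/d\mu$ exists. Taking $E=\{\ell>z\}$ gives $\mu(\ell>z)\le(2/z)^{N/r}$. The same holds for $-\delta$.

For each $1<p<N/r$, the integral $I_p$ is therefore uniformly bounded over confusable shifts. Choosing $p\in(p^*,N/r)$ shows that no sufficiently small shift is confusable. Under the additional hypothesis in (ii), no shift is confusable.

Assume now that $(0,2\Theta]$ contains no confusable shift. We construct a minimum-distance estimator, following the idea of [6]. Metrize weak convergence of laws on the compact space $[-\infty,\infty]^N$. Let $\mathcal K$ consist of the pairs $(\theta,\nu)$ such that $|\theta|\le\Theta$ and $\nu$ has an $f$-coupling with $\mu_\theta^N$.

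The set $\mathcal K$ is compact, because the coupling constraint is closed. Each $\nu$ occurs with at most one $\theta$, since gluing two such couplings would give a confusable shift.

Fix $0<\kappa<\min(1,\theta_1)$. Let $\nu_t$ be the empirical law of the last $\lceil t^\kappa\rceil$ reading vectors. From a fixed countable dense subset of $\mathcal K$, choose the first pair whose law is within $1/t$ of the least possible distance from $\nu_t$. Output its parameter as $x(t)$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical noise law over these windows tends to $\mu^N$ almost surely. The parameter varies by $o(1)$ over a window.

Take any subsequence along which $(\theta^*(t),x(t),\nu_t)\to(\theta,\theta',\nu)$. A limit of the joint empirical laws of the clean and observed readings shows that $(\theta,\nu)\in\mathcal K$. The least distance therefore tends to zero, so $(\theta',\nu)\in\mathcal K$ as well. Hence $\theta'=\theta$. By compactness, $x(t)-\theta^*(t)\to0$. ∎

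## Appendix D

*Proof of Theorem 2.* Lemmas 1 and 4 give the lower bound and (6). The estimate zero has error at most $\Theta$. It remains to analyse Algorithm 1.

Consider one recursion, with rank $j$ and level $u$. Let $e_m$ be its value at the start of frame $m$, minus $\theta^*(mL)$, and put $a_m=(1+m)^{-\alpha_1}$. Every attack satisfies
$$\xi_{(j-f)}\le y_{(j)}-\theta^*\le\xi_{(j+f)}.$$
Fix $\epsilon>0$ and put $\ell=\sigma q_{j+f}(u)+\epsilon$. The variables $\chi_m=\mathbb 1\{\xi_{(j+f)}(mL)\le\ell\}$ are independent, with mean $u+2c$ for some $c>0$.

The drift over a frame is $o(a_m)$. For large $m$ we thus have $|e_{m+1}-e_m|\le2a_m$ and
$$e_m\ge\ell\ \Longrightarrow\ e_{m+1}\le e_m+Z_m,\qquad Z_m=a_m(u+c-\chi_m).$$
By Hoeffding's lemma,
$$\exp\Big(\frac{4c}{a_m}\sum_{l=m}^{m'}(Z_l+ca_l/2)\Big)$$
is a supermartingale in $m'$. The probability that the sum ever exceeds $\epsilon$ is therefore at most $e^{-4c\epsilon/a_m}$, which is summable in $m$. Almost surely, for all large $m$ and all $m'\ge m$,
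$$\sum_{l=m}^{m'}Z_l\le\epsilon-\frac c2\sum_{l=m}^{m'}a_l.$$
Since $\sum a_l=\infty$, every excursion above $\ell$ ends, and late excursions have height at most $\epsilon+o(1)$. This event depends only on the noise, so the conclusion holds for all attacks at once.

Let $\epsilon\downarrow0$, and argue symmetrically from below. Then $e_m$ approaches the interval $\sigma[q_{j-f}(u),q_{j+f}(u)]$. For the two recursions, with $(k,u)$ the minimizer of (3), these intervals are
$$\sigma[q_k(u),q_{k+2f}(u)]\quad\text{and}\quad\sigma[-q_{k+2f}(u),-q_k(u)].$$
Their average is $[-\sigma b(N,2f),\sigma b(N,2f)]$. The drift between updates tends to zero, which finishes the proof. ∎

## Appendix E

Let $(T_i)$ be increasing homeomorphisms of $[0,1]$. Their *cost* is the least $r$ for which $\prod F_i$ and $\prod G_i$, with $\bar G_i=T_i\circ\bar F_i$, have a one-sided $r$-coupling. Monotone changes of coordinates show that the cost does not depend on the continuous laws $F_i$. By gluing couplings, it is monotone in $(T_i)$ and subadditive under composition.

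**Lemma 6.** *Let $0<\gamma_i\le1/2$. Each of the families*
$$T_i^+(u)=u^{1-\gamma_i},\qquad T_i^-(u)=1-(1-u)^{1/(1-\gamma_i)}$$
*has cost at most $\lceil2\sum\gamma_i\rceil$.*

*Proof.* First suppose $\sum\gamma_i\le1$. Let the $X_i$ be independent unit exponential lifetimes. Independently choose an index $J$ with probability proportional to $\gamma_J$. Obtain $X'$ from $X$ by making lifetime $J$ infinite.

Given the history of $X'$, with surviving set $S$, all values $J\in S$ have the same likelihood. So $i\in S$ dies at rate
$$1-\frac{\gamma_i}{\sum_{j\in S}\gamma_j}\le1-\gamma_i.$$
As in the usual hazard-rate comparison [13], we can construct $X'$ by thinning independent Poisson clocks of rates $1-\gamma_i$. Their first rings $Y_i$ satisfy $Y_i\le X_i'$. Hence $Y_i>X_i$ only if $i=J$, and $(T_i^+)$ has cost at most one.

In general, put $k=\lceil2\sum\gamma_i\rceil$ and write $1-\gamma_i=(1-\gamma_i')^k$. Then $\gamma_i'\le2\gamma_i/k$, so $(T_i^+)$ is a composition of $k$ families of cost at most one. The map $(X,Y)\mapsto(-Y,-X)$ gives the claim for $(T_i^-)$. ∎

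*Proof of Theorem 3.*

*Step 1: upper bound.* Let $\hat F_i$ be the empirical distribution function of sensor $i$ over the window of Appendix C. Consider the set of $\theta$ with $\|\theta\|\le\Theta$ and
$$\sum_i\|\hat F_i-\Phi(\cdot-h_i^T\theta)\|_\infty\le f+1/\log t.$$
The attack changes this sum by at most $f$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Assumption 2, the set almost surely contains $\theta^*(t)$ for all large $t$.

Any two of its points satisfy $\Sigma((\theta-\theta')/2)\le2f+2/\log t$. Output the midpoint of the range of $c^T\theta$ over the set, or zero if the set is empty. The error is eventually at most $\beta(2f+2/\log t)$, which tends to $\beta(2f)$ by compactness.

*Step 2: two Gaussian inequalities.* By the argument of Lemma 1, the lower bound requires a $2f$-coupling of the clean laws at $\pm\Delta$. After translating and reflecting coordinates, these are Gaussian shifts by $\delta_i=2|h_i^T\Delta|$. Coordinates with $\delta_i=0$ are coupled identically.

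Put
$$T_\delta(u)=\Phi(\Phi^{-1}(u)+\delta),\qquad \epsilon(\delta)=2\Phi(\delta/2)-1.$$
The function $\epsilon$ is concave, and $\Sigma:=\Sigma(\Delta)=\sum\epsilon(\delta_i)$. By Lemma 2 and the Neyman–Pearson lemma, it suffices to bound the cost of $(T_{\delta_i})$. Any coordinate can be discarded at cost one.

Let $v=T_\delta(u)$. For $0<\gamma<1$ and $\kappa=\delta^2/(2\gamma)$, Hölder's inequality gives
$$v\le(e^\kappa u)^{1-\gamma},\qquad 1-u\le(e^\kappa(1-v))^{1-\gamma}.\tag{11}$$

Next apply (4) and (8) to a large auxiliary sample size $K$. They show that $\operatorname{Bin}(K,v)$ is stochastically below $\operatorname{Bin}(K,u)+\lceil(K+1)\epsilon(\delta)\rceil$. Compare moment generating functions at $\lambda>0$, take $K$th roots, and let $K\to\infty$. After rearranging,
$$(v-u)\int_0^1e^{\lambda z}dz\le(1-u+ue^\lambda)\int_0^{\epsilon(\delta)}e^{\lambda z}dz.\tag{12}$$
By continuity, (12) also holds at $\lambda=0$.

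*Step 3: the case $\Sigma\le f/11$.* Discard coordinates with $\delta_i\ge1/4$. For the others, (11) with $\gamma=\delta$ gives $T_\delta(u)\le u^{1-2\delta}$ for $u\le1/2$. Together with the symmetry (10), this gives $T_{\delta_i}\le T_i^+\circ T_i^-$ with $\gamma_i=2\delta_i$.

By Lemma 6, the total cost is at most $2\lceil\sum\min(1,4\delta_i)\rceil$. Since $\epsilon(1/4)>1/11$, concavity bounds this by $2\lceil11\Sigma\rceil\le2f$.

*Step 4: separating the tails.* Fix $0<\eta\le1/2$. Define $\bar\delta$ by $\epsilon(\bar\delta)=1/(1+\eta)$, so that $\bar\delta^2\le8\log(2/\eta)$. Put $\omega_i=(1+\eta)\epsilon(\delta_i)$. Discard each coordinate with $\delta_i>\bar\delta$, at cost $1\le\omega_i$.

For the other coordinates, put
$$\gamma_i=\eta\,\epsilon(\delta_i),\qquad\kappa_i=\frac{\delta_i^2}{2\gamma_i},\qquad\Lambda=\frac{2\bar\delta^2}\eta.$$
Concavity gives $\delta_i\le2\bar\delta\,\epsilon(\delta_i)$, and hence $\kappa_i\le\Lambda\omega_i$. Define
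$$T_i^0(u)=\min\{T_{\delta_i}(u),\ e^{\kappa_i}u,\ 1-e^{-\kappa_i}(1-u)\}.$$
By (11) and $T_i^\pm(u)\ge u$, we have $T_{\delta_i}\le T_i^+\circ T_i^0\circ T_i^-$. The two outer families together cost at most $2\lceil2\eta\Sigma\rceil$.

*Step 5: a one-coordinate inequality.* Put $W=3+9\Lambda/\eta$. Let $\Psi$ be the distribution function with density $\psi(t)\propto e^{-\eta t^2/18}$ on $[-W,W]$. Dropping the index $i$, we claim that for all $t$ and all $v\le T^0(u)$,
$$(1-v)\Psi(t)+v\Psi(t+1)\le(1-u)\Psi(t+\omega)+u\Psi(t+1+\omega).\tag{13}$$
The claim is invariant under (10) combined with $t\mapsto-t-1-\omega$. We may therefore assume $t\le0$. We may also assume $v\ge u$. Note that $\omega\le2$.

Suppose $t<-W$, so that $\Psi(t)=0$. On $(-W,-W+3]$ we have $\psi'/\psi\ge\Lambda$, and hence $\psi/\Psi\ge\Lambda$. Thus $\Psi(t+1+\omega)\ge e^\kappa\Psi(t+1)$. Since $v\le e^\kappa u$, (13) follows.

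Suppose $-W\le t\le0$. Then (13) is equivalent to
$$(v-u)\int_0^1\psi(t+z)\,dz\le\int_0^\omega\big[(1-u)\psi(t+z)+u\psi(t+1+z)\big]dz.$$
With $\lambda=-\eta t/9\ge0$, for $0\le z\le3$ we have
$$e^{-\eta/2}e^{\lambda z}\le\frac{\psi(t+z)}{\psi(t)}\le e^{\lambda z}.$$
Also $\int_0^\omega e^{\lambda z}dz\ge(1+\eta)\int_0^{\epsilon(\delta)}e^{\lambda z}dz$ and $(1+\eta)e^{-\eta/2}\ge1$. So (12) proves (13).

*Step 6: the cost of $(T_i^0)$.* Let $\mathsf P,\mathsf Q$ be the associated product laws on the retained coordinates. Let $\Omega$ be the sum of $\omega_i$ over those coordinates, and put $r=\lfloor\Omega+2W\rfloor$. Take nonempty compact sets $\mathcal X,\mathcal Y$ with $\#\{i:y_i>x_i\}>r$ on $\mathcal X\times\mathcal Y$. Define
$$g(z)=\min_{x\in\mathcal X}\#\{i:z_i>x_i\}.$$
This Borel function is zero on $\mathcal X$ and exceeds $\Omega+2W$ on $\mathcal Y$. In each single coordinate, it is a constant plus the indicator of an upper half-line, possibly empty.

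Apply (13) one coordinate at a time to obtain
$$\mathsf Q(\mathcal Y)\le\mathbb E_{\mathsf Q}\Psi(g-W-\Omega)\le\mathbb E_{\mathsf P}\Psi(g-W)\le1-\mathsf P(\mathcal X).$$
By Strassen's theorem, the cost of $(T_i^0)$ is at most $\Omega+2W$.

Adding the contributions from Steps 4 and 6, the total cost is at most
$$\Sigma+5\eta\Sigma+C'\eta^{-2}\log(2/\eta)$$
for an absolute constant $C'$. For $\Sigma\le2f$, the choice $\eta=\frac12f^{-1/3}$ bounds this by $\Sigma+Cf^{2/3}\log2f$. A $2f$-coupling therefore exists whenever $\Sigma\le2f-Cf^{2/3}\log2f$. Together with Step 3, this proves the lower bound. ∎

## References

[1] S. Bhattacharyya, K. Rokade and R. K. Kalaimani, "Distributed estimation over directed graphs resilient to sensor spoofing," arXiv:2104.04680, 2021.

[2] Y. Chen, S. Kar and J. M. F. Moura, "Resilient distributed estimation: Sensor attacks," *IEEE Trans. Autom. Control*, 2019.

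[3] Y. Chen, S. Kar and J. M. F. Moura, "Resilient distributed parameter estimation with heterogeneous data," *IEEE Trans. Signal Process.*, 2019.

[4] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, 2016.

[5] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[6] D. L. Donoho and R. C. Liu, "The 'automatic' robustness of minimum distance functionals," *Ann. Statist.*, 1988.

[7] A. Hammami, "Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints," arXiv:2612.01712, 2026.

[8] Y. Mo, J. P. Hespanha and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Trans. Signal Process.*, 2014.

[9] A. N. Bhagoji, D. Cullina and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," *NeurIPS*, 2019.

[10] L. Yu, "Asymptotics for Strassen's optimal transport problem," *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.

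[11] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[12] L. H. Harper, *Global Methods for Combinatorial Isoperimetric Problems*. Cambridge University Press, 2004.

[13] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[14] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," *IEEE CDC*, 2015.

[15] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," *IEEE FOCS*, 2003.

[16] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, 1951.

[17] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 1983.
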